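\documentclass[11pt]{article}
\usepackage{fullpage,amsthm,amsmath,amssymb,framed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Maintaining Dense Subgraphs in $G(n,1/2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
The random graph $G(n,1/2)$ has cliques on $(2-o(1))\log n$ vertices, but no polynomial time algorithm is known to find one on $(1+\epsilon)\log n$ vertices \cite{K}. Das Sarma, Deshpande and Kannan \cite{DDK} showed that a greedy algorithm finds $2\log n$ vertices of edge density $0.951$. In this paper we ask whether a dense subgraph, once found, can be \emph{kept}. Suppose that the vertices of the graph are deleted one at a time. A player holding $2\log n$ vertices must get out of the way by swapping one vertex at a time, and must never let the density fall below $\rho$. The player sees the whole graph, has unlimited computing power, may start from the densest subgraph, and may make any number of swaps before each deletion. How large can $\rho$ be?

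We show that the threshold is exactly the greedy density $0.9511\ldots$, although the question mentions no algorithm. With high probability, density $0.951$ can be maintained against any adversary until only $n^{1-\Omega(1)}$ vertices are left, using $O(\log n)$ swaps per deletion. At density $0.952$, an adaptive adversary defeats every player with $O(\log n)$ deletions. Even deletions in a uniformly random order, not revealed in advance, defeat the player while a constant fraction of the graph remains. The same threshold decides how far a dense set of $2\log n$ vertices can travel when nothing is deleted. We prove the deletion threshold for all subgraph sizes $\log n\le k\le n^{o(1)}$. None of this is a lower bound on running time.

The closest earlier results concern dense submatrices of a Gaussian matrix. Gamarnik and Li \cite{GL} showed that a greedy algorithm reaches $0.943$ of the optimum, and that the solutions have an overlap gap above $0.962$ of it. Bhamidi, Gamarnik and Gong \cite{BGG} showed that greedy is optimal among online algorithms, using the branching overlap gap property of Huang and Sellke \cite{HS}. These arguments count configurations of boundedly many solutions with prescribed overlaps. Our player may walk for arbitrarily long and reuse vertices, and the main new step is a quantity that is \emph{exactly} conserved along all walks above the greedy density. It has been proposed that efficient algorithms succeed by finding rare, well-connected clusters of solutions \cite{BIL}; see \cite{EKPZ} for a discussion in the submatrix problem. For the binary perceptron such clusters exist at small constraint density \cite{ALS}, and whether they disappear at the algorithmic threshold is listed as open in \cite{GoL}. For dense subgraphs, we prove that the clusters which withstand deletions disappear exactly at the greedy density. Walks on cliques of fixed size are studied as clique percolation \cite{BR}, and our game is modelled on the cops and robber game of \cite{ST}.

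Let $V$ be the vertex set of $G=G(n,1/2)$. Logarithms are to base $2$, $L=\log n$, and throughout $L\le k\le n^{o(1)}$, so that $\log k=o(L)$. Let $I(p)=1-H(p)$, where $H$ is the binary entropy. For $i\ge 0$ put
\[
p_i=\max\{p\in[1/2,1] : i\,I(p)\le L\},\qquad u_i=p_i-\tfrac12,\qquad g=\sum_{i=0}^{k-1} i\,u_i .
\]
The greedy algorithm adds about $ip_i$ edges with its $(i+1)$-th vertex, so we call $\rho^*=\frac12+g/\binom k2$ the \emph{greedy density}. For $k=(2+o(1))\log n$ it tends to the constant of \cite{DDK},
\[
1-\frac12\int_1^2 x\,H^{-1}\Big(1-\frac1x\Big)\,dx=0.9511\ldots,
\]
where $H^{-1}$ takes values in $[0,1/2]$. A set of $k$ vertices is \emph{$t$-dense} if it spans at least $\frac12\binom k2+tg$ edges, that is, if its density is at least $\frac12+t(\rho^*-\frac12)$. Since $u_i$ is nonincreasing and $I(\frac12+u)\le 4u^2$, we have
\begin{equation}\label{eq:g}
g\ge u_k\binom k2,\qquad u_k\ge \tfrac12\sqrt{L/k}.
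\end{equation}

A \emph{swap} replaces one vertex of a $k$-set by a vertex outside it. A \emph{$t$-dense walk} is a sequence of $t$-dense sets, each obtained from the previous one by a swap. A walk has \emph{reach} at least $M$ if it can be cut into $M$ consecutive nonempty pieces such that only adjacent pieces have vertices in common. In the \emph{game at level $t$}, the player first chooses a $t$-dense set. In each turn a live (undeleted) vertex $x$ is announced, the player follows a $t$-dense walk on live vertices to a set that avoids $x$, and then $x$ is deleted. The walk may be empty. The player loses if there is no such walk. Everywhere $\epsilon\in(0,1)$ is fixed, $n$ is large, and implied constants may depend on $\epsilon$.

Section~\ref{sec:algo} gives the player's algorithm at level $1-\epsilon$. Section~\ref{sec:ub} shows that no strategy works at level $1+\epsilon$. Section~\ref{sec:conclusions} lists some open problems.

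\section{Algorithm for maintaining a subgraph below the greedy density}
\label{sec:algo}

The player holds a set that is built greedily in thin layers. Changing an early layer spoils all the later ones. We repair them in the order of a binary counter, so that no vertex is ever out of date by more than one layer. Similar recursions appear in the Tower of Hanoi and in the East model \cite{CDG}.

Let $A$ be a set of $i\le k$ vertices. A vertex $v\notin A$ is \emph{good for $A$} if it has at least
\[
\frac i2+\Big(1-\frac\epsilon2\Big)i\,u_i-1
\]
neighbours in $A$. A set $W$ is \emph{rich} if every $A\subseteq W$ with $|A|\le k$ has at least $3k$ good vertices in $W$. Put $b=\lfloor \epsilon ku_k/16\rfloor$, which is positive by \eqref{eq:g}, and $r=\lceil k/b\rceil$. We divide a $k$-set into layers $B_1,\dots,B_r$ of size $b$, the last possibly smaller, and write $B_{<j}=B_1\cup\dots\cup B_{j-1}$. Layer $j$ is \emph{fresh} if all its vertices are good for $B_{<j}$. The set is \emph{proper} if all its layers are fresh. Inside a rich set, a proper set avoiding any $k$ given vertices can be built layer by layer.

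\begin{framed}
\noindent{\sc Algorithm to maintain a dense subgraph:}
\begin{enumerate}
\item Set $W\leftarrow\textsc{Prune}(V)$, and build a proper set $S=(B_1,\dots,B_r)$ in $W$.
\item When a vertex $x$ is announced:
\begin{enumerate}
\item Set $W'\leftarrow\textsc{Prune}(W\setminus\{x\})$.
\item Build a proper set $T=(T_1,\dots,T_r)$ in $W'$, disjoint from $S$.
\item For $i=1$ to $r$, call $\textsc{Replace}(i,T_i)$. Then set $W\leftarrow W'$.
\end{enumerate}
\end{enumerate}
\noindent $\textsc{Prune}(U)$: while some $A\subseteq U$ with $1\le|A|\le k$ has fewer than $3k$ good vertices in $U$, remove $A$ from $U$. Return $U$.

\medskip
\noindent $\textsc{Replace}(i,B)$:
\begin{enumerate}
\item Swap the vertices of layer $i$ of $S$ for those of $B$, one at a time.
\item For $j=r$ down to $i+1$: choose a set $B'$ of $|B_j|$ vertices of $W\setminus(S\cup T)$ that are good for the current $B_{<j}$, and call $\textsc{Replace}(j,B')$.
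\end{enumerate}
\end{framed}

We first show that pruning removes few vertices, whatever the adversary does. Put $m=\lceil n^{1-\epsilon/4}\rceil$.

\begin{lemma}\label{lem:rich}
With high probability $G$ has the following property. Start from $W=V$, and repeatedly either prune $W$ or remove arbitrary vertices from it. If at most $n-(k+1)m$ vertices are removed in the second way, then $W$ is rich after every pruning.
\end{lemma}
\begin{proof}
A fixed vertex is good for a fixed set of size $1\le i\le k$ with probability at least $q=n^{-1+\epsilon/2}/(k+1)$. To see this, let $j=\lfloor i/2+(1-\epsilon/2)iu_i\rfloor$. If $j<i/2$, the probability is at least $1/2$. Otherwise, convexity of $I$ and $I(1/2)=0$ give $iI(j/i)\le(1-\epsilon/2)L$, and the probability is at least
\[
\binom ij2^{-i}\ge \frac{2^{-iI(j/i)}}{i+1}\ge q .
\]

Fix disjoint sets $A_1,\dots,A_m,Y$ with $1\le|A_s|\le k$ and $|Y|=m$. The $m^2$ events that $v$ is good for $A_s$, for $v\in Y$ and $s\le m$, are independent. Also $mq\ge n^{\epsilon/4-o(1)}\ge 6k$. By the Chernoff bound, fewer than $3km$ of these events occur with probability at most $e^{-m^2q/8}$. There are at most $n^{(k+1)m}$ choices of the sets, and $(k+1)\ln n=o(mq)$. So with high probability, for every choice some $A_s$ has at least $3k$ good vertices in $Y$.

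Suppose that the prunings remove $m$ sets $A_1,\dots,A_m$ in total. At that moment $W$ still has at least $m$ vertices, and any $m$ of them form a set $Y$ that contradicts the last paragraph. So fewer than $m$ sets are ever removed, and always $|W|\ge m\ge 3k$. This is the richness condition for $A=\emptyset$, and pruning enforces it for all other $A$.
\end{proof}

Next we show that the set stays dense while it moves.

\begin{lemma}\label{lem:move}
Let $S$ and $T$ be disjoint proper sets in a rich set $W$. Then step 2(c) is a $(1-\epsilon)$-dense walk from $S$ to $T$ inside $W$, with at most $2^rb$ swaps.
\end{lemma}
\begin{proof}
The sets $B'$ exist because $W$ is rich and $|S\cup T|\le 2k$. By induction, $\textsc{Replace}(i,\cdot)$ exchanges a layer $2^{r-i}$ times, which gives the bound on the number of swaps.

Call a vertex of layer $j$ \emph{nearly good} if it is good for a set that is obtained from the current $B_{<j}$ by exchanging at most $b$ vertices. Suppose that $\textsc{Replace}(i,B)$ is called when layers $i+1,\dots,r$ are fresh and the vertices of $B$ are good for $B_{<i}$. We claim that all vertices in layers $i+1,\dots,r$ are nearly good throughout the call, and that layers $i,\dots,r$ are fresh at its end.

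We use downward induction on $i$. In step 1 only layer $i$ changes, so the later vertices are nearly good. Now consider the call $\textsc{Replace}(j,B')$ in step 2. It starts with layers $j+1,\dots,r$ fresh, because of the preceding call, so the induction hypothesis covers these layers. The new vertices of layer $j$ are good for $B_{<j}$. For the old vertices of layer $j$, and for those of layers $i+1,\dots,j-1$, layer $i$ is the only earlier layer that has changed. So they are nearly good. The last call leaves layers $i+1,\dots,r$ fresh, and layer $i$ is $B$. This proves the claim.

It follows that each call in step 2(c) starts and ends at a proper set, that the last ends at $T$, and that every vertex is nearly good at all times. Number the vertices of the current set $0,\dots,k-1$, layer by layer. The layers before that of vertex $i$ have total size $s$, where $i-b\le s\le i$. The number of neighbours of vertex $i$ in them is at least
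\[
\frac s2+\Big(1-\frac\epsilon2\Big)s\,u_s-1-b\ \ge\ \frac i2+\Big(1-\frac\epsilon2\Big)i\,u_i-3b .
\]
So the set spans at least $\frac12\binom k2+(1-\epsilon/2)g-3kb$ edges. Finally, $3kb\le \epsilon g/2$ by \eqref{eq:g}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\log n\le k\le n^{o(1)}$ and fix $\epsilon\in(0,1)$. With high probability, the algorithm survives every sequence of at most $n-n^{1-\epsilon/5}$ deletions in the game at level $1-\epsilon$. If $k=O(\log n)$, then it makes $O(\log n)$ swaps per deletion, and with high probability $G$ has a $(1-\epsilon)$-dense walk of reach $\Omega(n/\log n)$.
\end{theorem}
\begin{proof}
All vertices of $W$ are live, and $(k+1)m\le n^{1-\epsilon/5}$. So the first statement follows from Lemmas \ref{lem:rich} and \ref{lem:move}. If $k=O(L)$, then $r=O(1)$ by \eqref{eq:g}, and so $2^rb=O(L)$.

For the last statement, let $W_1=W_2=\textsc{Prune}(V)$, and let $S_1\subseteq W_1$ be proper. For $j=1,2,\dots$, choose a proper set $S_{j+1}\subseteq W_{j+1}$ disjoint from $S_j$, and let piece $j$ be the walk from $S_j$ to $S_{j+1}$ inside $W_j$ given by Lemma~\ref{lem:move}. Obtain $W_{j+2}$ from $W_{j+1}$ by removing the $O(L)$ vertices of piece $j$ and pruning. Then only adjacent pieces share vertices, and by Lemma~\ref{lem:rich} we can make $\Omega(n/L)$ pieces.
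\end{proof}

Pruning is done by exhaustive search, so we do not claim that the algorithm runs in polynomial time.

\section{Upper bound on the density that can be maintained}
\label{sec:ub}

In this section, \emph{dense} means $(1+\epsilon)$-dense.

\begin{theorem}\label{thm:upper}
For every $\epsilon\in(0,1)$ there are constants $C=O(\epsilon^{-3})$, $c>0$ and $M$ such that, if $\log n\le k\le n^{o(1)}$, then with high probability $G$ has the following properties.
\begin{enumerate}
\item[(a)] In the game at level $1+\epsilon$, an adversary who sees $G$ and the player's current set can defeat every player within $Ck$ turns.
\item[(b)] If each turn announces a uniformly random live vertex, then every strategy at level $1+\epsilon$ loses while at least $cn$ vertices are live, with probability $1-e^{-\Omega(k)}$.
\item[(c)] Every $(1+\epsilon)$-dense walk, of any length, has reach less than $M$.
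\end{enumerate}
\end{theorem}

For $W\subseteq V$, a \emph{cluster of $W$} is an equivalence class of dense subsets of $W$, where two sets are equivalent if a dense walk inside $W$ joins them. We shall give each list of vertices a potential, which is roughly the logarithm of the expected number of lists that are as unusual as it is. To write down a dense set one vertex at a time, the potential must rise and then fall. We show that the least possible height of this rise is the same for all sets in a cluster. This ties the whole cluster to $O(k)$ vertices, and those are the vertices to delete.

The potential is a version of the function ``vertices minus a multiple of edges'' of Shelah and Spencer \cite{SS} and Hrushovski \cite{H}. The uncrossing in Lemma~\ref{lem:minimal} is inspired by the monotonicity proof for graph searching of Bienstock and Seymour \cite{BS}.

Density enters only through the next lemma, which plays the role of the level-by-level comparison in \cite{BGG}. In every order of a dense set, some final segment is less likely than its $L$ bits of choice per vertex can explain.

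\begin{lemma}\label{lem:suffix}
Let $v_0,\dots,v_{k-1}$ be any ordering of a dense set. Let $d_i$ be the number of neighbours of $v_i$ among $v_0,\dots,v_{i-1}$, and put $y_i=iI(d_i/i)$, with $y_0=0$. Then for some $j$,
\[
\sum_{i=j}^{k-1}(y_i-L)\ \ge\ \epsilon(k-1)L/2 .
\]
\end{lemma}
\begin{proof}
Put $\lambda_i=0$ for $i\le L$, and $\lambda_i=1/I'(p_i)$ for $i>L$. This sequence is nondecreasing, and
\[
d_i\le ip_i+\lambda_i(y_i-L).
\]
For $i\le L$ this holds because $p_i=1$. For $i>L$ we have $iI(p_i)=L$, and the inequality says that $I$ lies above its tangent at $p_i$. Summing over $i$ gives
\[
\epsilon g\le\sum_{i=0}^{k-1}\lambda_i(y_i-L)=\sum_{j=1}^{k-1}(\lambda_j-\lambda_{j-1})\sum_{i=j}^{k-1}(y_i-L).
\]
Hence $\lambda_k>0$, and one of the inner sums is at least $\epsilon g/\lambda_k$. Convexity gives $L/k=I(p_k)\le u_kI'(p_k)$, so $\lambda_k\le ku_k/L$. Now apply \eqref{eq:g}.
\end{proof}

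Let $K$ denote plain Kolmogorov complexity. We use three standard facts \cite[Chapter 2]{LV}. First, $K(x)\le|x|+O(1)$. Second, a uniformly random string of length $N$ has $K(x)<N-s$ with probability at most $2^{1-s}$. Third, for strings of length at most $N$ we have the symmetry of information
\begin{equation}\label{eq:sym}
K(x,y)=K(x)+K(y\mid x)+O(\log N).
\end{equation}

A \emph{list} is a sequence of distinct vertices. Sublists, and their unions and intersections, inherit the order of the list. For a list $Z$, let $G[Z]$ be the string of $\binom{|Z|}2$ bits that records which positions of $Z$ hold adjacent vertices. It does not record the names of the vertices. Put $\gamma=\epsilon/16$. A \emph{weighting} is a function $a:V\to[(1+\gamma)L,(1+2\gamma)L]$. The \emph{potential} of $Z$ is
\[
\phi_a(Z)=\sum_{v\in Z}a(v)-\binom{|Z|}2+K(G[Z]),
\]
and its \emph{$a$-width} is the maximum of $\phi_a(P)$ over all prefixes $P$ of $Z$, including $Z$ itself.

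By a union bound, with probability at least $1-2\sum_{s\ge1}n^{-\gamma s/2}=1-o(1)$, every list satisfies $K(G[Z])\ge\binom{|Z|}2-(1+\gamma/2)L|Z|$. We fix such a graph $G$ for the rest of the section; no other property of it is used. For all lists and all weightings we then have
\begin{equation}\label{eq:size}
\tfrac12\gamma L|Z|\ \le\ \phi_a(Z)\ \le\ (1+2\gamma)L|Z|+O(1).
\end{equation}
In particular, a list of length $k$ has width at most $2kL$, and a list of width at most $2kL$ has length at most $4k/\gamma$.

\begin{lemma}\label{lem:code}
For lists of length $O(k)$, and uniformly in $a$, the following hold.
\begin{enumerate}
\item[(i)] Reordering a list changes $\phi_a$ by $O(k\log k)$. Appending a vertex increases $\phi_a$ by at most $2L$.
\item[(ii)] If $A$ and $B$ are sublists of a list, then
\[
\phi_a(A\cup B)+\phi_a(A\cap B)\le\phi_a(A)+\phi_a(B)+O(k\log k).
\]
\item[(iii)] If also $A$ is a prefix of $A\cup B$ and $A\not\subseteq B$, the error term in (ii) is $O(|A\setminus B|\log k)$.
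\end{enumerate}
\end{lemma}
\begin{proof}
A permutation takes $O(k\log k)$ bits. Appending $v$ to $Z$ adds $|Z|$ pairs and at most $|Z|+O(\log k)$ to the complexity, and $a(v)+O(\log k)\le 2L$. This proves (i).

Suppose that $\pi$ bits specify the positions of $A$ and $B$ in $A\cup B$. These bits and $G[A]$ determine $G[A\cap B]$, so \eqref{eq:sym} gives
\[
K(G[A]\mid G[A\cap B])\le K(G[A])-K(G[A\cap B])+\pi+O(\log k).
\]
To describe $G[A\cup B]$, give the positions, then $G[B]$, then $G[A]$ given $G[A\cap B]$, and then one bit for each pair between $A\setminus B$ and $B\setminus A$. Hence
\[
K(G[A\cup B])+K(G[A\cap B])\le K(G[A])+K(G[B])+|A\setminus B||B\setminus A|+2\pi+O(\log k).
\]
The weights are additive, and
\[
\binom{|A\cup B|}2+\binom{|A\cap B|}2=\binom{|A|}2+\binom{|B|}2+|A\setminus B||B\setminus A| .
\]
So the inequality in (ii) holds with error $2\pi+O(\log k)$. We can always take $\pi=O(k)$. In case (iii) it is enough to give $|A|$, $|A\cup B|$ and the positions of $A\setminus B$.
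\end{proof}

Part (iii) matters because we shall uncross many times, and the errors must add up to $o(kL)$.

\begin{lemma}\label{lem:minimal}
Let $S$ be dense and $h\le 2kL$. Let $Z$ be a list of $a$-width at most $h$ that contains $S$, and suppose that no proper sublist of $Z$ has these two properties. Then
\begin{enumerate}
\item[(i)] $\phi_a(Z)\le\phi_a(Y)+O(k\log k)$ for every sublist $Y$ that contains $S$;
\item[(ii)] $\phi_a(Z)\le h-\epsilon kL/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Recall that $|Z|\le4k/\gamma$. If $Y\ne Z$, then by minimality some prefix of $Y$ has potential greater than $h$. This prefix is $A\cap Y$ for some prefix $A$ of $Z$. Since $\phi_a(A)\le h<\phi_a(A\cap Y)$, we have $A\not\subseteq Y$, and Lemma~\ref{lem:code}(iii) gives
\[
\phi_a(A\cup Y)\le\phi_a(Y)+O(|A\setminus Y|\log k).
\]
Replace $Y$ by the larger sublist $A\cup Y$, and repeat until $Z$ is reached. Each vertex is added at most once, so the errors sum to $O(k\log k)$. This proves (i).

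For (ii), order $S$ as in $Z$ and take $j$ from Lemma~\ref{lem:suffix}. Let $P$ be a prefix of $Z$ that meets $S$ in exactly $v_0,\dots,v_{j-1}$. To describe $G[P\cup S]$, give $G[P]$, the positions of $S$, and one bit for each pair between $P\setminus S$ and $S\setminus P$. Then, for each $i\ge j$, give $d_i$ and the set of earlier neighbours of $v_i$ in $S$. This takes $i-y_i+O(\log k)$ bits, because $\binom i{d_i}\le2^{i-y_i}$. Therefore
\begin{align*}
\phi_a(P\cup S)&\le\phi_a(P)+\sum_{i=j}^{k-1}\big((1+2\gamma)L-y_i\big)+O(k\log k)\\
&\le h+2\gamma kL-\epsilon(k-1)L/2+O(k\log k)\ =\ h-\tfrac38\epsilon kL+o(kL).
\end{align*}
Now apply (i) with $Y=P\cup S$.
\end{proof}

For a dense set $S\subseteq W$, let $h_a(S,W)$ be the least $a$-width of a list of vertices of $W$ that contains $S$. This is our conserved quantity. The next lemma has no error term, which is why it applies to walks of any length.

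\begin{lemma}\label{lem:invariant}
For every weighting $a$, the function $h_a(\cdot,W)$ is constant on each cluster of $W$, and its value lies between $\epsilon kL/4$ and $2kL$.
\end{lemma}
\begin{proof}
Let $h=h_a(S,W)$. Listing $S$ alone shows that $h\le 2kL$. Take a shortest list $Z$ in $W$ that contains $S$ and has $a$-width $h$. By \eqref{eq:size} and Lemma~\ref{lem:minimal}(ii),
\[
0\le\phi_a(Z)\le h-\epsilon kL/4 .
\]
This gives the lower bound on $h$. Now let $S'\subseteq W$ be a dense set obtained from $S$ by swapping in a vertex $v$. Append $v$ to $Z$, unless it is already there. The only new prefix has potential at most $h-\epsilon kL/4+2L\le h$, and the list contains $S'$. So $h_a(S',W)\le h_a(S,W)$, and equality follows by symmetry.
\end{proof}

We now compare two weightings to find out where the maximum potential is attained. Let $a_0$ be the constant weighting $(1+\gamma)L$, and write $\phi_0$ for its potential.

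\begin{lemma}\label{lem:anchor}
For every $W$ and every cluster $\mathcal C$ of $W$, there is a set $X\subseteq W$ of at most $4k/\gamma$ vertices with the following property. Every $S\in\mathcal C$ is contained in a list $Z$ of length at most $4k/\gamma$ such that $|Z\cap X|\ge2\gamma k$ and
\begin{equation}\label{eq:closed}
\phi_0(Z)\le\phi_0(Y)+O(k\log k)\quad\text{for every sublist $Y$ of $Z$ that contains $S$.}
\end{equation}
\end{lemma}
\begin{proof}
Fix $S_0\in\mathcal C$, put $h=h_{a_0}(S_0,W)$, and let $X$ be the vertex set of a list that attains this value. Then $|X|\le4k/\gamma$. Let $a$ equal $(1+\gamma)L$ on $X$ and $(1+2\gamma)L$ elsewhere. Passing from $a_0$ to $a$ decreases no width and leaves the width of this list unchanged. So $h_a(S_0,W)=h$. By Lemma~\ref{lem:invariant},
\[
h_a(S,W)=h_{a_0}(S,W)=h\qquad\text{for all } S\in\mathcal C .
\]

Given $S\in\mathcal C$, take a shortest list $Z$ in $W$ that contains $S$ and has $a$-width $h$. Then $|Z|\le4k/\gamma$. The $a_0$-width of $Z$ is at least $h$, so some prefix $P$ satisfies
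\[
h\le\phi_0(P)=\phi_a(P)-\gamma L|P\setminus X|\le h-\gamma L|P\setminus X| .
\]
Thus $P\subseteq X$. Since $\phi_0(P)\ge\epsilon kL/4$, \eqref{eq:size} gives $|P|\ge\epsilon k/8=2\gamma k$. Finally, $a\ge a_0$ implies $\phi_0(Z)-\phi_0(Y)\le\phi_a(Z)-\phi_a(Y)$ for every sublist $Y$, so \eqref{eq:closed} follows from Lemma~\ref{lem:minimal}(i).
\end{proof}

Fix one such $X$ for each pair $(W,\mathcal C)$, and call it the \emph{anchor}. The lemma does not say that the sets of $\mathcal C$ themselves meet the anchor. However, one set cannot be tied to many different anchors. Put $R=\lceil6/\gamma^2\rceil$.

\begin{lemma}\label{lem:depth}
For $j=1,\dots,R$, let $\mathcal C_j$ be a cluster of a set $W_j$, with anchor $X_j$. Suppose that
\begin{equation}\label{eq:apart}
|W_j\cap(X_1\cup\dots\cup X_{j-1})|\le\gamma k\qquad\text{for all } j\le R .
\end{equation}
Then no set belongs to all of $\mathcal C_1,\dots,\mathcal C_R$.
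\end{lemma}
\begin{proof}
Suppose that $S$ does, and let $Z_1,\dots,Z_R$ be the lists given by Lemma~\ref{lem:anchor}. Put $U_0=S$ and $U_j=U_{j-1}\cup Z_j$, all listed in one fixed order of $V$. These lists have length $O(k)$. By parts (i) and (ii) of Lemma~\ref{lem:code}, and then \eqref{eq:closed},
\[
\phi_0(U_j)\le\phi_0(U_{j-1})+\phi_0(Z_j)-\phi_0(Z_j\cap U_{j-1})+O(k\log k)\le\phi_0(U_{j-1})+O(k\log k).
\]
Hence $\phi_0(U_R)\le2kL+o(kL)$. On the other hand, by \eqref{eq:apart} each $Z_j$ contains at least $\gamma k$ vertices of $X_j\setminus(X_1\cup\dots\cup X_{j-1})$. So $|U_R|\ge R\gamma k\ge6k/\gamma$, and \eqref{eq:size} gives $\phi_0(U_R)\ge3kL$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For (a) and (b) we divide the game into phases. At the start of phase $j$, let $W_j$ be the set of live vertices, $\mathcal C_j$ the cluster of $W_j$ that contains the player's set, and $X_j$ its anchor. From then on the player moves inside $W_j$, and so stays in $\mathcal C_j$. By Lemma~\ref{lem:depth}, the player cannot arrive at phase $R$ with \eqref{eq:apart} satisfied.

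(a) In phase $j$ the adversary announces the vertices of $X_j$ one by one. Then the intersections in \eqref{eq:apart} are empty, so the player loses within $4Rk/\gamma$ turns. Take $C=4R/\gamma$.

(b) Put $\tau=\gamma^2/(16R)$, and end phase $j$ when $\lceil\tau|W_j|\rceil$ vertices are live. Conditional on the history before phase $j$, the set $W_{j+1}$ is a uniformly random subset of $W_j$ of this size. The set $X_1\cup\dots\cup X_j$ is determined by that history and has at most $4Rk/\gamma$ vertices. So the number of them in $W_{j+1}$ is hypergeometric, with mean at most $2\tau\cdot4Rk/\gamma=\gamma k/2$. By Hoeffding's inequality it exceeds $\gamma k$ with probability $e^{-\Omega(k)}$. Hence, with probability $1-e^{-\Omega(k)}$, the player loses before phase $R$, while at least $\tau^Rn$ vertices are live. Take $c=\tau^R$.

(c) Put $D=\lceil8R/\gamma^2\rceil$ and $M=D^R$. Suppose that a dense walk $J_1$ is cut into $M$ pieces such that only adjacent pieces share vertices. Given a subwalk $J_j$, let $W_j$ be the set of vertices it uses, $\mathcal C_j$ the cluster of $W_j$ that contains it, and $X_j$ the anchor. Split $J_j$ into $D$ consecutive subwalks with equally many pieces. Each vertex occurs in at most two of them. So one of them uses at most $2(4Rk/\gamma)/D\le\gamma k$ vertices of $X_1\cup\dots\cup X_j$; call it $J_{j+1}$. Then \eqref{eq:apart} holds, and any set on $J_R$ contradicts Lemma~\ref{lem:depth}.
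\end{proof}

For $k=(2+o(1))\log n$ and any fixed density below $1$, the order of magnitude in (a) is best possible. The player can start from a set of density $1-o(1)$ built around a largest clique, and replace each deleted vertex arbitrarily. Each turn then costs only $O(1/k)$ in density.

The proof also shows that the uneven degrees of the greedy set are necessary. For the same $k$, suppose that we require every vertex to have at least $\rho(k-1)$ neighbours in the set, where $\rho>0.89$ is fixed. Then $I(\rho)>1/2$. So for a small fixed $\eta>0$, in every ordering and for every $i\ge(1-\eta)k$, we have $d_i/i\ge\rho-\eta$ and $y_i\ge(1+\eta)L$. This gives the conclusion of Lemma~\ref{lem:suffix} with $\epsilon=\eta^2$. Hence Theorem~\ref{thm:upper} holds under this requirement too, already well below density $0.951$.

\section{Conclusions}
\label{sec:conclusions}

Our adversary uses a bounded number of adaptive phases. Is one phase enough? That is, for each cluster above the greedy density, is there a set of $O(k)$ vertices that meets all its members?

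What is the threshold for $k=n^{\alpha}$? There the $O(k\log k)$ bits needed to specify an ordering are no longer negligible. For $k$ much larger than $\log n$, can the $2^rb$ swaps per deletion be reduced to a polynomial in $k$?

Finally, the question of \cite{DDK} remains: can an efficient algorithm find $2\log n$ vertices of density, say, $0.952$? By Theorem~\ref{thm:upper}, no such set could be maintained by swaps against $O(\log n)$ adversarial deletions.

\end{document}
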